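\documentclass[final,leqno]{siamltex1213}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}

\def\E{{\mathbb E}}
\def\PPP{{\mathbb P}}
\def\Real{{\mathbb R}}
\def\FF{{\mathcal F}}
\def\PP{{\mathcal P}}
\def\QQ{{\mathcal Q}}
\def\tO{\widetilde O}
\def\defin{\triangleq}
\def\tr{\operatorname{tr}}
\def\ntr{\operatorname{\overline{tr}}}
\def\Var{\operatorname{Var}}
\def\KL{\operatorname{KL}}
\def\argmin{\operatornamewithlimits{arg\,min}}
\newcommand{\proofstep}[1]{\smallskip\noindent{\it #1:}~\newline}

\title{The Cost of Surrogates: Optimal Bit Complexity of Incremental and Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental algorithms minimize a sum of $T$ functions by replacing each term with a surrogate that is cheap to describe. The classical optimality results for these algorithms presuppose that surrogates are made of gradients or proximal points. We drop this assumption and ask how many bits must be extracted from the terms when each of them may be summarized in any way whatsoever. For $L$-smooth and $\mu$-strongly convex functions on $\Real^p$, we show that reaching accuracy $\varepsilon$ takes
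$\Theta\big(p\sqrt{TL/\mu}\,\log(1/\varepsilon)\big)$
bits, provided that $L/\mu$ exceeds a constant multiple of $T$ and that $p$ is polynomially large. The lower bound holds for every randomized interactive protocol, and already for ridge regression with a random design. With $T=2$, it determines the role of the condition number in the communication problem of Tsitsiklis and Luo. The proof shows that any protocol implicitly builds quadratic surrogates, and that information propagates through these surrogates at a finite speed.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many large-scale optimization methods never handle their objective function as a whole. They look at one part at a time, retain a simple model of that part, and combine the models to decide where to look next. The scheme MISO of Mairal~\cite{mairal} states this principle in general terms: every part is represented by a \emph{surrogate}, which may come from a gradient, from a bound on the curvature, from Jensen's inequality, or from a partial minimization. The methods SAG~\cite{sag} and SDCA~\cite{sdca} can be read in the same way, and so can distributed algorithms, where the models are the messages that machines exchange.

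We consider the problem
\begin{equation}
   \min_{\theta\in\Real^p}\left[f(\theta)\defin\frac1T\sum_{t=1}^T f^t(\theta)\right],\label{eq:prob}
\end{equation}
where each $f^t$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and we write $\kappa\defin L/\mu$. When $T\geq 2\kappa$, MISO gains a digit of accuracy every $O(T)$ surrogates~\cite{mairal}. When $\kappa\geq T$, accelerated methods need about $\sqrt{T\kappa}$ surrogates per digit~\cite{katyusha,lan,catalyst}. Each surrogate is described by $O(p)$ numbers, so that about $p\sqrt{T\kappa}$ numbers per digit flow from the data to the solver. The freedom to design surrogates is the main attraction of the framework, and it is natural to hope that it can reduce this total. One could use richer surrogates and fewer iterations, or coarser surrogates and more iterations, or mix both adaptively.

Existing lower bounds do not settle the matter. Those of~\cite{agarwal,lan,woodworth} count calls to a gradient or proximal oracle. Those for distributed optimization typically prescribe an oracle, a linear-span rule, or a family of compression operators~\cite{arjevani,he,novoselov,scaman,tyurin}. The unrestricted question was formulated in 1987 by Tsitsiklis and Luo~\cite{tsitsiklis}, for $T=2$. They obtained a lower bound of order $p\log(1/\varepsilon)$ bits, which Alistarh and Korhonen~\cite{korhonen} extended to randomized protocols and $T$ machines, gaining a factor $T$. These bounds amount to one accurate vector per machine, and they have no polynomial dependence on $\kappa$. Bounds of order $p^2$ are known for linear systems and regression when the conditioning is not the parameter of interest; see~\cite{ghadiri,vempala}. To our knowledge, it was not known whether the factors $p$ and $\sqrt\kappa$ must multiply, even for two quadratic functions.

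In this paper, we show that they must. The number of bits needed to solve~(\ref{eq:prob}) to accuracy $\varepsilon$ is
\begin{displaymath}
   \Theta\left(p\,\sqrt{T\kappa}\,\log\frac1\varepsilon\right),
\end{displaymath}
with universal constants, when $\kappa/T$ is large enough and $p$ is at least a fixed power of $\kappa/\varepsilon$. Nothing is assumed about the surrogates: they may be arbitrary functions of the $f^t$'s, of any size, chosen adaptively with unlimited computation. Quantized gradients are therefore optimal among all surrogates. The upper bound is an assembly of known techniques, and our contribution is the lower bound.

Section~\ref{sec:schemes} defines the model and gives the upper bound. Section~\ref{sec:lower} proves the lower bound and draws two consequences, and Section~\ref{sec:ccl} concludes. The classical facts that we use are stated in Appendix~\ref{app}. Throughout, $K$ denotes a positive universal constant whose value may change, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a random vector, $\|X\|_{L^2}\defin(\E\|X\|^2)^{1/2}$.

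\section{Surrogate schemes and their cost}\label{sec:schemes}
Since we count bits, the scale of the problem has to be fixed. We denote by $\theta^\star$ the minimizer of $f$ and set $f^\star\defin f(\theta^\star)$.

\begin{definition}[{\rm Problem class}]\label{def:class}
The class $\PP(p,T,\kappa)$ consists of the families $(f^1,\ldots,f^T)$ of $\mu$-strongly convex and $L$-smooth functions on $\Real^p$ such that $f(0)-f^\star\leq1$ and $\|\nabla f^t(0)\|^2\leq 2L$ for all $t$.
\end{definition}

Up to a rescaling of $\theta$, the class depends on $L$ and $\mu$ only through $\kappa$. The next definition is the blackboard model of communication complexity.

\begin{definition}[{\rm Surrogate scheme}]\label{def:scheme}
A scheme of cost $C$ involves $T$ agents, a shared random seed, and a public board that is initially empty. Agent $t$ knows $f^t$ entirely. At each of $C$ steps, the seed and the board designate an agent $t$, who appends one bit to the board. This bit is any measurable function of the seed, the board, and $f^t$. The output $\hat\theta$ is a function of the seed and the final board. The scheme is \emph{$\varepsilon$-accurate} on a set of problems if $\E[f(\hat\theta)]-f^\star\leq\varepsilon$ for each of them.
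\end{definition}

\subsection{Examples of surrogate schemes}
MISO fits Definition~\ref{def:scheme} once its surrogates are written in finite precision. The selected agent writes a description of its new surrogate, and the next iterate is a function of the board. A gradient surrogate takes $O(p)$ numbers, and a quadratic surrogate whose curvature is a rank-$m$ correction of a multiple of the identity takes $O(mp)$. The definition equally covers proximal and dual methods, Hessian sketches, coresets, sparsified gradients, and any amount of local computation.

Reading the board is free, so our lower bound also applies when messages are sent from point to point. It makes no difference either to let one agent produce the output privately. That agent could publish an accurate rounding of it with $O(p\log(\kappa/\varepsilon))$ more bits, which is a lower-order term.

\subsection{A scheme with quantized gradient surrogates}\label{subsec:upper}
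Algorithm~\ref{alg} combines accelerated variance reduction~\cite{katyusha,loopless,mig} with the quantization of gradient differences~\cite{qsgd,adiana,diana}. Comparable guarantees, expressed through the variance of a compressor, appear in~\cite{he}. We include a proof in order to count bits without extra logarithms.

For $v$ in $\Real^p$, let $\varsigma\defin2^{j-p}\sqrt{L/p}$, where $j$ is the largest non-negative integer for which $\varsigma\leq\|v\|/\sqrt{2p}$, and $j=0$ if there is none. Let $\QQ(v)$ be obtained by rounding every entry of $v$ at random, without bias, to an adjacent multiple of $\varsigma$. Then
\begin{equation}
   \E[\QQ(v)]=v\quad\text{and}\quad\E\|\QQ(v)-v\|^2\leq\tfrac18\|v\|^2+4^{-p}L.\label{eq:quant}
\end{equation}
The integer vector $\QQ(v)/\varsigma$ has $\ell_1$-norm at most $4p$, and $j\leq2p$ if $\|v\|^2\leq4^pL$. In that case, a unary code describes $\QQ(v)$ with $O(p)$ bits.

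\begin{algorithm}[hbtp]
\caption{Accelerated incremental scheme with quantized surrogates.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\tau=\sqrt{T/(20\kappa)}$, $w=z=0$, and $h^t=0$ for all $t$.
\FOR{$n=1,\ldots,N$}
\STATE Set $x=\tau z+(1-\tau)w$ and draw $t$ uniformly. Agent $t$ writes $q=\QQ(\nabla f^t(x)-h^t)$. Set $v=q+\frac1T\sum_s h^s$.
\STATE Set $z^+=\argmin_\theta\big[v^\top\theta+\frac\mu2\|\theta-x\|^2+10L\tau\|\theta-z\|^2\big]$ and $y=x+\tau(z^+-z)$. Replace $z$ by $z^+$.
\STATE With probability $1/T$: replace $w$ by $y$, and let every agent $s$ write $\QQ(\nabla f^s(y)-h^s)$, which is added to $h^s$.
\ENDFOR
\STATE Return $w$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[\rm Upper bound]\label{prop:upper}
Let $\kappa\geq T\geq2$, $\varepsilon\leq1/2$, and $p\geq K\log(\kappa/\varepsilon)$. There is a scheme of cost at most $Kp\sqrt{T\kappa}\log(1/\varepsilon)$ that is $\varepsilon$-accurate on $\PP(p,T,\kappa)$.
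\end{proposition}
\begin{proof}
We analyze one iteration and then count the bits.

\proofstep{Convergence}
Condition on the state at the start of an iteration. Define
\begin{gather*}
   H\defin\tfrac1T\textstyle\sum_t\|\nabla f^t(w)-h^t\|^2,\qquad V\defin\tfrac1T\sum_t\|\nabla f^t(x)-h^t\|^2,\\
   \Psi\defin f(w)-f^\star+H/(4L),\qquad B\defin f(w)-f(x)-\nabla f(x)^\top(w-x).
\end{gather*}
Let $H^+$ and $\Psi^+$ be the values of $H$ and $\Psi$ that result if step~5 is executed. Co-coercivity of the gradients gives $V\leq4LB+2H$, and~(\ref{eq:quant}) gives
\begin{displaymath}
   \E\|v-\nabla f(x)\|^2\leq\tfrac98V+4^{-p}L,\qquad\E[H^+]\leq\tfrac14V+\tfrac14L^2\,\E\|y-x\|^2+4^{-p}L.
\end{displaymath}
Put $\delta\defin\tau/T=(20T\kappa)^{-1/2}$ and $\Gamma\defin\frac{\mu}{2}\big(\|\theta^\star-z\|^2-(1+\delta)\|\theta^\star-z^+\|^2\big)$. Smoothness with Young's inequality, and the optimality of $z^+$, respectively yield
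\begin{align*}
   f(y)&\leq f(x)+v^\top(y-x)+\tfrac{1}{36L}\|v-\nabla f(x)\|^2+\tfrac{19L}{2}\|y-x\|^2,\\
   v^\top(y-x)&\leq\tau v^\top(\theta^\star-z)+\tfrac{\tau\mu}{2}\|\theta^\star-x\|^2+T\Gamma-10L\|y-x\|^2.
\end{align*}
We have $\E[v]=\nabla f(x)$ and $\tau(\theta^\star-z)=\tau(\theta^\star-x)+(1-\tau)(w-x)$. By strong convexity,
\begin{displaymath}
   \E[\Psi^+]\leq(1-\tau)\big(f(w)-f^\star-B\big)+\tfrac{3V}{32L}+T\,\E[\Gamma]+4^{-p}\leq(1-\tau)\Psi+T\,\E[\Gamma]+4^{-p},
\end{displaymath}
where the last step uses $\tau\leq1/4$. Let $\mathcal E_n$ be the value of $\Psi+\frac\mu2(1+\delta)\|\theta^\star-z\|^2$ after $n$ iterations. Since step~5 has probability $1/T$, we get $\E[\mathcal E_{n+1}]\leq\E[\mathcal E_n]/(1+\delta)+4^{-p}$. As $\mathcal E_0\leq3$, some $N=O(\sqrt{T\kappa}\log(1/\varepsilon))$ ensures $\E[f(w)]-f^\star\leq\varepsilon/2$.

\proofstep{Cost}
We abort and return $0$ if step~5 is executed more than $2N/T+\log_2(4/\varepsilon)$ times, or if a vector to be quantized has squared norm above $4^pL$. The first event has probability at most $\varepsilon/4$ by Chernoff's bound. Since $\E[\mathcal E_n]=O(1)$, each of the $N(T+1)$ vectors that may be quantized has expected squared norm $O(LT\kappa)$. The second event thus has probability at most $\varepsilon/4$ by Markov's inequality. Aborting adds at most $\varepsilon/2$ to the expected error, and $O(N)$ messages of $O(p)$ bits are written.
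\end{proof}

\section{A lower bound for all surrogate schemes}\label{sec:lower}
We now show that Algorithm~\ref{alg} cannot be improved by more than a constant factor.

\begin{theorem}[\rm Lower bound]\label{thm:lower}
There is a universal constant $K_0$ with the following property. Let $T\geq2$, $\kappa\geq K_0T$, $\varepsilon\leq1/100$, and $p\geq(\kappa/\varepsilon)^{K_0}$. Every scheme that is $\varepsilon$-accurate on the quadratic problems of $\PP(p,T,\kappa)$ has cost
\begin{displaymath}
   C\geq\frac{1}{K_0}\,p\,\sqrt{T\kappa}\,\log\frac1\varepsilon.
\end{displaymath}
\end{theorem}

Some condition on $p$ is necessary, since a quadratic function can be described entirely by $O(p^2)$ numbers. One obstacle to a proof is that solutions are cheap to \emph{verify}: the point $\theta^\star$ and the $T$ gradients at $\theta^\star$ form a certificate of $O(pT)$ numbers. The argument must therefore use the order in which information reaches the board.

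We introduce a random problem in Section~\ref{subsec:instance}, and measure what the board knows about one agent in Section~\ref{subsec:board}. Section~\ref{subsec:mf} expresses the best estimate of $\theta^\star$ through the conditional means of the Hessians. Section~\ref{subsec:speed} follows these means over time, and Section~\ref{subsec:proof} concludes.

We may assume that $C\leq p\sqrt{T\kappa}\log(1/\varepsilon)$. We also assume that $T$ divides $p$; otherwise, we use the first $T\lfloor p/T\rfloor$ coordinates and put only the term $\frac\mu2\|\cdot\|^2$ on the others. The notation $\tO(X)$ stands for a quantity bounded in absolute value by $K(\kappa\log(p)/\varepsilon)^KX$. In particular, $T$ and $C/p$ are $\tO(1)$.

\subsection{A random ridge regression problem}\label{subsec:instance}
Let $P_1,\ldots,P_T$ be the orthogonal projections onto independent, uniformly distributed subspaces of dimension $p/T$. With $\alpha\defin1/(T-1)$, define $D_t\defin(1+\alpha)P_t-\alpha I$. This matrix has eigenvalues $1$ and $-\alpha$, so that
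\begin{equation}
   \tr D_t=0\quad\text{and}\quad D_t^2=(1-\alpha)D_t+\alpha I.\label{eq:square}
\end{equation}
Let $\lambda\defin(1+\alpha)T/(\kappa-1)\leq4T/\kappa$, and define $r$ in $[1/2,1)$ by $(1-r)^2/r=\lambda$. Set
\begin{displaymath}
   c\defin\tfrac1r-1+\alpha,\qquad\omega\defin c+r=1+\alpha+\lambda,\qquad a\defin c-\alpha r=(1-r)\left(\tfrac1r+\alpha\right).
\end{displaymath}
These constants satisfy
\begin{equation}
   (D_t+cI)(I-rD_t)=aI\quad\text{and}\quad Tc-(T-1)a=\omega.\label{eq:ident}
\end{equation}
For a fixed unit vector $b$, our problem is
\begin{equation}
   f^t(\theta)\defin\frac1{2a}\theta^\top(TD_t+\omega I)\theta-b^\top\theta.\label{eq:instance}
\end{equation}
The Hessian of $f^t$ has eigenvalues $\mu=\lambda/a$ and $L=(T+\omega)/a=\kappa\mu$. Let $A\defin\sum_tD_t+\omega I\succeq\lambda I$ and $G\defin A^{-1}$. Then $\|G\|=\tO(1)$, and
\begin{equation}
   \theta^\star=aGb,\qquad\|\theta^\star\|\leq\frac{2}{1-r},\qquad\|\theta-\theta^\star\|^2\leq\frac{4(f(\theta)-f^\star)}{1-r}\quad\text{for all }\theta.\label{eq:basic}
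\end{equation}
Random quadratic problems have served before in lower bounds for matrix--vector products~\cite{braverman,simchowitz}.

The following picture guides the proof, although we do not rely on it. Formally, $\theta^\star=b+\sum_{n\geq1}(-r)^nv_n$, where $v_n$ is the sum of the vectors $D_{t_n}\cdots D_{t_1}b$ over sequences with no two consecutive indices equal. The $v_n$'s are nearly orthogonal, with squared norm close to $1+\alpha$. An accurate scheme must know them up to depth $n\approx\log(1/\varepsilon)/(1-r)$, and each unit of depth should cost about $pT$ bits.

Our first lemma is a quantitative form of a classical computation in free probability. We use the rotation identity of Pastur and Vasilchuk~\cite{pastur}.

\begin{lemma}[\rm Resolvent estimates]\label{lemma:resolvent}
The following properties hold.
\begin{romannum}
\item For every $t$, every value of $P_t$, and all unit vectors $u,v$,
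\begin{displaymath}
\E\big[\big(u^\top(G-(D_t+cI)^{-1})v\big)^2\,\big|\,P_t\big]=\tO(1/p).
\end{displaymath}
\item Problem~(\ref{eq:instance}) belongs to $\PP(p,T,\kappa)$ with probability $1-\tO(1/p)$.
\item $\E\|\theta^\star\|^2\geq1+(1+\alpha)\sum_{n\geq1}r^{2n}-\tO(p^{-1/2})$.
\end{romannum}
\end{lemma}
\begin{proof}
Write $\ntr\defin\frac1p\tr$, $g\defin\E[\ntr G]$, and $\gamma\defin\E[\ntr(D_tG)]$. By symmetry, $\gamma$ does not depend on $t$.

\proofstep{Computation of $g$ and $\gamma$}
Fix $s\neq t$ and let $\Omega\defin e_ie_j^\top-e_je_i^\top$. Conjugating $P_s$ by $e^{x\Omega}$ leaves $\E[GD_t]$ unchanged, so $\E[G(\Omega D_s-D_s\Omega)GD_t]=0$. We take the $(i,j)$ entry and sum over $i,j$, using $\sum_{i,j}(U\Omega V)_{ij}=\tr U\tr V-\tr(UV^\top)$. This gives
\begin{displaymath}
   \E\big[\ntr(G)\ntr(D_sGD_t)-\ntr(GD_s)\ntr(GD_t)\big]=\tO(1/p).
\end{displaymath}
The four traces are $\tO(1)$-Lipschitz functions of the projections, so their variances are $\tO(1/p)$ by Lemma~\ref{lemma:haar}. Hence $g\,\E[\ntr(D_sGD_t)]=\gamma^2+\tO(1/p)$. We sum over $s\neq t$, and use $\sum_{s\neq t}D_sG=I-(D_t+\omega I)G$ together with~(\ref{eq:square}), to get
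\begin{displaymath}
   (\gamma+\alpha rg)(\gamma+\alpha g/r)=\tO(1/p).
\end{displaymath}
Since $D_t\succeq-\alpha I$ and $G\succ0$, we have $\gamma\geq-\alpha g$. The second factor is therefore at least $\alpha(1-r)g$, with $g\geq1/(T+\omega)$. It follows that $\gamma=-\alpha rg+\tO(1/p)$. Finally, $1=\ntr(AG)$ implies $1=T\gamma+\omega g$, and thus $g=1/a+\tO(1/p)$.

\proofstep{Conclusion}
By rotation invariance, $\E[G|P_t]$ is a linear combination of $I$ and $D_t$ with deterministic coefficients. Taking traces identifies it as $gI+(\gamma/\alpha)D_t$. This is within $\tO(1/p)$ of $(I-rD_t)/a=(D_t+cI)^{-1}$ in operator norm. Lemma~\ref{lemma:haar} bounds the conditional variance of $u^\top Gv$, which proves~(i).

The gap $f(0)-f^\star=\frac a2b^\top Gb$ has mean $\frac12+\tO(1/p)$ and variance $\tO(1/p)$. Also, $\|\nabla f^t(0)\|^2=1\leq2L$. This proves~(ii).

For~(iii), regard $g$, $r$, and $a$ as functions of $\omega=r+1/r-1+\alpha$. The function $g$ is convex, and $\E\|\theta^\star\|^2=-a^2g'(\omega)$. The estimate $g=1/a+\tO(1/p)$ holds, with the same proof, at $\omega+p^{-1/2}$. Bounding $g'(\omega)$ by the difference quotient between these two points gives
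\begin{displaymath}
   \E\|\theta^\star\|^2\geq\frac{da}{d\omega}-\tO(p^{-1/2})=\frac{1+\alpha r^2}{1-r^2}-\tO(p^{-1/2}),
\end{displaymath}
which is the claim.
\end{proof}

\subsection{What the board knows about one agent}\label{subsec:board}
Let $M$ be the mean of $D_t$ under some law of $P_t$. From~(\ref{eq:square}) and $M^2\preceq\E[D_t^2]$,
\begin{equation}
   -\alpha I\preceq M\preceq I,\qquad\tr M=0,\qquad M^2\preceq(1-\alpha)M+\alpha I.\label{eq:M}
\end{equation}
We measure the information contained in $M$ by the convex potential
\begin{displaymath}
   \Phi(M)\defin-\alpha\log\det S(M),\quad\text{where}\quad S(M)\defin I+\frac{M}{2\alpha}\succeq\frac I2.
\end{displaymath}
We will use twice the elementary inequality
\begin{equation}
   x-\log(1+x)\geq\frac{x^2}{2(2+x)}\qquad\text{for }x>-1.\label{eq:log}
\end{equation}

\begin{lemma}[\rm Information bounds the potential]\label{lemma:potential}
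If the law of $P_t$ has relative entropy $h$ with respect to the uniform law, then $\frac1{20}\|M\|_F^2\leq\Phi(M)\leq4h/p$.
\end{lemma}
\begin{proof}
Since $\tr M=0$, we can write $\Phi(M)$ as the sum of $\alpha(x-\log(1+x))$ over $x=m/(2\alpha)$, where $m$ ranges over the eigenvalues of $M$. By~(\ref{eq:log}), each term is at least $m^2/(16\alpha+4m)\geq m^2/20$.

For the second inequality, let $X$ be a $(p/T)\times p$ matrix with independent $\mathcal N(0,1/p)$ entries. The projection $P$ onto its row space is uniform, and $\E[X^\top X|P]=P$ by rotation invariance. Let $S\defin S(M)$ and $\Theta\defin\frac p2(I-S^{-1})$. Jensen's inequality gives
\begin{displaymath}
   \log\E\big[e^{\tr(\Theta P)}\big]\leq\log\E\big[e^{\tr(\Theta X^\top X)}\big]=\frac{p}{2T}\log\det S.
\end{displaymath}
Under the given law, $P_t$ has mean $(2S-I)/T$. As $\tr S=p$, the mean of $\tr(\Theta P_t)$ is $\frac{p}{2T}\tr(S+S^{-1}-2I)\geq0$. Lemma~\ref{lemma:entropy} now yields $h\geq-\frac p{2T}\log\det S$, and we conclude with $\alpha T\leq2$.
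\end{proof}

The next lemma compares the change of $My$ with the growth of the potential. The factor $\alpha$ in front of $\|y\|^2$ is the source of the dependence on $T$ in Theorem~\ref{thm:lower}.

\begin{lemma}[\rm Effect of one update]\label{lemma:update}
Let $M$ and $M+\Delta$ satisfy~(\ref{eq:M}), and consider the Bregman divergence
\begin{equation}
   B\defin\Phi(M+\Delta)-\Phi(M)-\tfrac12\tr\big((I-S(M)^{-1})\Delta\big).\label{eq:bregman}
\end{equation}
Then $d\defin\min(B,1)$ is non-negative, and for all $y$ in $\Real^p$,
\begin{displaymath}
   \|\Delta y\|^2\leq6d\left(4\alpha\|y\|^2+2y^\top My+y^\top\Delta y\right)+\alpha^{-2}\|M\Delta y\|^2.
\end{displaymath}
\end{lemma}
\begin{proof}
Call $\sigma$ the quantity in parentheses. Let $S\defin S(M)$ and $Z\defin\frac1{2\alpha}S^{-1/2}\Delta S^{-1/2}$. Since $\tr\Delta=0$, we have $B=\alpha(\tr Z-\log\det(I+Z))\geq0$. By~(\ref{eq:log}), $Z^2\preceq\frac{2B}{\alpha}(2I+Z)$. Evaluating both sides on the vector $S^{1/2}y$ gives $\|S^{-1/2}\Delta y\|^2\leq4B\sigma$.

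By distinguishing the eigenvalues of $M$ below and above $\alpha$, we see that $I\preceq\frac32S^{-1}+\alpha^{-2}M^2$. This proves the lemma when $B\leq1$. When $B>1$, write $\Delta$ as the difference of $M+\Delta+\alpha I$ and $M+\alpha I$. Each of these matrices $N$ satisfies $0\preceq N\preceq2I$, hence $\|Ny\|^2\leq2y^\top Ny$. Thus $\|\Delta y\|^2\leq4\sigma$.
\end{proof}

From now on, we run a \emph{deterministic} scheme of cost $C$ on the random problem~(\ref{eq:instance}). The inputs that produce a given board form a product set. Given the board, the $P_t$'s are therefore independent, and each is uniform conditioned on an event. Their relative entropies add up to $\log(1/\pi)$, where $\pi$ is the probability of that board.

It is convenient to make the agents volunteer any linear statistic about which much uncertainty remains. We borrow this device from the ``clean protocols'' of Girish, Sinha, Tal, and Wu~\cite{girish}; see~\cite{eldan} for related decompositions of measures.

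\begin{lemma}[\rm Clean schemes]\label{lemma:clean}
Let $\eta\defin p^{-1/2}$. The agent designated at step $k$ can append further bits, in such a way that the following holds. If $\FF_k$ is generated by the enlarged board after step $k$, then for all $k$, $t$, and all matrices $E$,
\begin{equation}
   \Var\big(\tr(ED_t)\,\big|\,\FF_k\big)\leq\eta\|E\|_F^2.\label{eq:clean}
\end{equation}
The expected total number of further bits is $\tO(\sqrt p)$.
\end{lemma}
\begin{proof}
Inequality~(\ref{eq:clean}) holds for $k=0$ by Lemma~\ref{lemma:haar}. When agent $t$ writes, the conditional laws of the other agents do not change. As long as some $E$ with $\|E\|_F=1$ violates~(\ref{eq:clean}), we select one such $E$ as a function of the board. Agent $t$ then writes $\lfloor\tr(ED_t)/\sqrt\eta\rfloor$, using $\ell=O(\log p)$ bits. The remaining variance of $\tr(ED_t)$ is at most $\eta/4$. Hence the squared Frobenius norm of the conditional mean of $D_t$ increases by at least $\eta/2$ in expectation.

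Interrupt the procedure after $j$ such messages, and let $N_j\leq j$ be the number actually sent. Lemmas~\ref{lemma:potential} and~\ref{lemma:entropy} give
\begin{displaymath}
   \tfrac\eta2\,\E[N_j]\leq\tfrac{80}{p}\big(C+\ell\,\E[N_j]\big).
\end{displaymath}
Since $80\ell/p\leq\eta/4$, we get $\E[N_j]\leq320C/(p\eta)$ for every $j$. The procedure thus terminates almost surely, with the stated expected length.
\end{proof}

We use the enlarged board in the rest of the proof. Let $t_k$ be the agent designated at step $k$, which is $\FF_{k-1}$-measurable, and let $h_k$ be minus the logarithm of the probability of the board after step $k$. Define
\begin{displaymath}
   M^t_k\defin\E[D_t|\FF_k]\quad\text{and}\quad\Delta_k^t\defin M_k^t-M_{k-1}^t.
\end{displaymath}
Then $M_0^t=0$, and $\Delta_k^t=0$ unless $t=t_k$. The sequence $(h_k)$ is non-decreasing, and the previous lemmas give
\begin{equation}
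   \E[h_C]=\tO(p)\quad\text{and}\quad\sum_{k,t}\E\|\Delta_k^t\|_F^2=\sum_t\E\|M_C^t\|_F^2=\tO(1).\label{eq:qv}
\end{equation}

\subsection{Every scheme builds quadratic surrogates}\label{subsec:mf}
The board may contain complicated nonlinear information about each $P_t$. We now show that only the means $M^t_k$ matter for estimating $\theta^\star$.

\begin{proposition}[\rm Conditional mean of the solution]\label{prop:mf}
Let $\zeta\leq C$ be a stopping time. Let $x,y^1,\ldots,y^T$ be $\FF_\zeta$-measurable vectors with $\sum_ty^t=(T-1)x+b$ and $\|y^t\|\leq\rho$ for a constant $\rho$. Then
\begin{displaymath}
   \big\|\E[\theta^\star|\FF_\zeta]-x\big\|_{L^2}\leq\tO(1)\Big(\rho\sqrt\eta+\sum_t\big\|(I-rM_\zeta^t)y^t-x\big\|_{L^2}\Big).
\end{displaymath}
\end{proposition}

The sum vanishes when $x$ solves problem~(\ref{eq:instance}) with each $D_t$ replaced by $a(I-rM^t_\zeta)^{-1}-cI$. In this sense, the best use of any board is to minimize a sum of quadratic surrogates, one per agent.

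\begin{proof}
By~(\ref{eq:ident}), $\sum_t(D_t+cI)\big((I-rD_t)y^t-x\big)=ab-Ax$. Multiplying by $G$,
\begin{displaymath}
   \theta^\star-x=\sum_tG(D_t+cI)\Big[\big((I-rM_\zeta^t)y^t-x\big)-r(D_t-M_\zeta^t)y^t\Big].
\end{displaymath}
Fix the board at time $\zeta$, an index $t$, and a unit vector $y$. Until the end of the proof, expectations are conditional on this board. Let $z\defin(D_t-M^t_\zeta)y$ and $h\defin h_\zeta$. In view of~(\ref{eq:qv}), it suffices to prove that
\begin{equation}
   \big\|\E[G(D_t+cI)z]\big\|^2=\tO(\eta)\,(1+h/p).\label{eq:goal}
\end{equation}

\proofstep{Coupling with uniform projections}
We have $\|z\|\leq2$ and $\E[z]=0$. Moreover, $\E[zz^\top]\preceq\eta I$ by~(\ref{eq:clean}). Let $\hat z$ be the point closest to $z$ in a fixed $(1/p)$-net of the ball of radius $2$, of cardinality at most $(5p)^p$. Then $\E[\hat z\hat z^\top]\preceq4\eta I$.

For $s\neq t$, Lemma~\ref{lemma:haar} couples $P_s$ with a uniform projection $P_s'$. For the index $t$, we apply that lemma separately to the conditional law of $P_t$ given each value of $\hat z$. The relative entropy of this law is on average at most $h+p\log(5p)$. We obtain a uniform projection $P_t'$ that is \emph{independent of $\hat z$}. We take the $T$ pairs $(P_s,P_s')$ independent. Let $D_s'$ and $G'$ be built from the $P_s'$'s, and let $E_s\defin D_s-D_s'$. Then
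\begin{displaymath}
   \sum_s\E\|E_s\|_F^2=\tO(1)\,(1+h/p).
\end{displaymath}

\proofstep{An approximate solution}
Let $w\defin G'(D_t'+cI)\hat z$. Since $A=(G')^{-1}+\sum_sE_s$,
\begin{equation}
   Aw=(D_t+cI)\hat z+E_t(w-\hat z)+\sum_{s\neq t}E_sw.\label{eq:residual}
\end{equation}
For $s\neq t$, the vector $\hat z$ is independent of $(E_s,G',D_t')$. Consequently,
\begin{displaymath}
   \E\|E_sw\|^2\leq4\eta\,\E\|E_sG'(D_t'+cI)\|_F^2=\tO(\eta)\,(1+h/p).
\end{displaymath}
Next, condition on $(P_t,P_t')$. This fixes $E_t$ and $\hat z$, while the other $P_s'$'s remain independent and uniform. Lemma~\ref{lemma:resolvent}(i), applied in the direction of $(D_t'+cI)\hat z$, shows that the conditional second moment of $u^\top(w-\hat z)$ is $\tO(1/p)\|u\|^2$ for every $u$. Taking for $u$ the rows of $E_t$ gives $\E\|E_t(w-\hat z)\|^2=\tO(1/p)(1+h/p)$. Taking for $u$ a fixed unit vector gives $\|\E[w]\|=\tO(p^{-1/2})$.

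We multiply~(\ref{eq:residual}) by $G$ and take the expectation. Since $\|z-\hat z\|\leq1/p$, this proves~(\ref{eq:goal}).
\end{proof}

\subsection{Information propagates at a finite speed}\label{subsec:speed}
It remains to understand products such as $M^{t_n}\cdots M^{t_1}b$, once each factor is expanded into its increments. The matrices $M^t$ have a moderate Frobenius norm, so they act significantly on few directions. By~(\ref{eq:clean}), a new increment almost never maps a known vector into one of these directions. Only the terms in which the increments occur \emph{in chronological order} should then survive. Such terms can be bounded with exponential weights, in the spirit of Lieb and Robinson~\cite{lieb}.

We make this precise with the parameters
\begin{gather*}
   R\defin p^{1/120},\qquad\varepsilon_1\defin\varepsilon(1-r),\qquad Q\defin12C/p+28+4\log(1/\varepsilon_1),\\
   n_0\defin\big\lceil768\,\alpha(Q+1)+2\log(1/\varepsilon_1)\big\rceil,\qquad n_1\defin n_0+\lceil\log_2p\rceil.
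\end{gather*}
Note that $\sqrt\eta=R^{-30}$, and that $Q$ and $n_1$ are $\tO(1)$.

\begin{proposition}[\rm Finite speed of propagation]\label{prop:speed}
There are a stopping time $\zeta\leq C$ and $\FF_\zeta$-measurable vectors $u_n^t$ of norm $\tO(R)$, for $1\leq n\leq n_1$ and $1\leq t\leq T$, with the following properties. Write $u_n\defin\sum_tu_n^t$, $y_n^t\defin u_n-u_n^t$, and $y_0^t\defin b$. For all $t$ and $1\leq n\leq n_1$:
\begin{romannum}
\item $\|M_\zeta^ty_{n-1}^t-u_n^t\|_{L^2}=\tO(R^{-5})$;
\item $\E\|b+\sum_m\xi_mu_m\|^2\leq1+(1+\alpha)\sum_m\xi_m^2+\tO(R^{-4})$ for all $\xi$ in $[-1,1]^{n_1}$;
\item $\|y_n^t\|_{L^2}\leq\|u_n\|_{L^2}\leq\varepsilon_12^{n_0-n}$;
\item $\PPP(\zeta<C)\leq\varepsilon_1+\tO(R^{-2})$.
\end{romannum}
\end{proposition}
\begin{proof}
We write $\E_{k}$ for the expectation given $\FF_k$. The proof has seven steps.

\proofstep{Construction}
Let $B_k$ and $d_k$ be the quantities of Lemma~\ref{lemma:update} for $M=M_{k-1}^{t_k}$ and $\Delta=\Delta_k^{t_k}$, and let $\bar d_k\defin\E_{k-1}[d_k]$. We define processes $u_n^t(k)$, with $u_n(k)$ and $y_n^t(k)$ derived from them as in the statement, by $u_n^t(0)=0$ and
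\begin{displaymath}
   u_n^t(k)\defin u_n^t(k-1)+\chi_{n,k}\,\Delta_k^t\,y_{n-1}^t(k-1).
\end{displaymath}
Here, $\chi_{n,k}$ is the indicator of the $\FF_{k-1}$-measurable event
\begin{equation}
   \E_{k-1}\|\Delta_k^{t_k}y\|^2\leq48\,\alpha\,\bar d_k\|y\|^2,\qquad\text{where }y=y_{n-1}^{t_k}(k-1).\label{eq:chi}
\end{equation}
These processes are martingales. The processes $M^t$ and $u_n^t$ move only when agent $t$ writes, whereas $y_n^t$ moves only when another agent writes. Two martingales that never move at the same step have orthogonal increments, a fact that we use repeatedly.

Let $X_k$ be the vector that collects the entries of all the $M_k^t$'s and $u_n^t(k)$'s. Let $\zeta$ be the first $k$ such that $\|X_k\|>R$, or $\sum_{j\leq k}\bar d_j>Q$, or $k=C$. Since $\bar d_k\leq1$ and $\|\Delta^t_k\|\leq2$, we have $\sum_{k\leq\zeta}\bar d_k\leq Q+1$, and all the vectors above have norm $\tO(R)$ up to time $\zeta$. By~(\ref{eq:qv}), $\E\|X_\zeta\|^2=\tO(R^2)$. The vectors of the statement are the values at time $\zeta$.

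Below, sums over $k$ run from $1$ to $\zeta$. Inside such sums, $M^t$ and $y_n^t$ are evaluated at time $k-1$.

\proofstep{Increments avoid predictable directions}
We claim that for all $s$, $t$, and $n$,
\begin{equation}
   \E\sum_k\Big(\|M^t\Delta_k^sy_n^s\|^2+\big((y_n^s)^\top\Delta_k^sy_n^s\big)^2+\big[\tr\big((I-S(M^s)^{-1})\Delta_k^s\big)\big]^2\Big)=\tO(R^{-24}).\label{eq:avoid}
\end{equation}
Each of the three terms has the form $\|\psi(X_{k-1})[\Delta_k^s]\|^2$, where $\psi(X)$ is a linear map acting on matrices. On the values that $X$ can take before $\zeta$, the function $\psi$ is bounded by $\beta$ and $\beta$-Lipschitz for the Hilbert--Schmidt norm, with $\beta=\tO(R^2)$. For the first term, that norm is $\|M^t\|_F\|y_n^s\|$. For the third, the function $M\mapsto I-S(M)^{-1}$ vanishes at $0$ and is $(2/\alpha)$-Lipschitz.

Let $\sigma_0\defin0$, and let $\sigma_{j+1}$ be the first $k>\sigma_j$ with $\|X_k-X_{\sigma_j}\|^2>\sqrt\eta$, or $\zeta$ if that comes first. By orthogonality of martingale increments, the expected number of indices $j$ with $\sigma_j<\zeta$ is at most $1+\E\|X_\zeta\|^2/\sqrt\eta$. For $\sigma_j<k\leq\sigma_{j+1}$,
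\begin{displaymath}
   \|\psi(X_{k-1})[\Delta_k^s]\|^2\leq2\|\psi(X_{\sigma_j})[\Delta_k^s]\|^2+2\beta^2\sqrt\eta\,\|\Delta_k^s\|_F^2.
\end{displaymath}
Given $\FF_{\sigma_j}$, the expected sum of $\|\psi(X_{\sigma_j})[\Delta_k^s]\|^2$ over $k>\sigma_j$ is at most the total variance of $\psi(X_{\sigma_j})[D_s]$. By~(\ref{eq:clean}), this variance is at most $\eta\beta^2$. Summing over $j$ and using~(\ref{eq:qv}) gives the bound $\tO(R^6\sqrt\eta)$, which is~(\ref{eq:avoid}).

\proofstep{The discarded increments are negligible}
Fix $t$ and $n\geq1$, and write $y$ for $y_{n-1}^t$ and $\delta_k$ for its increment at step $k$. Each $\delta_k$ is either zero or of the form $\Delta_k^sy_{n-2}^s$ with $s\neq t$. Thus,
\begin{equation}
   \E\sum_k\|M^t\delta_k\|^2=\tO(R^{-24})\quad\text{and}\quad\E\sum_k\|\delta_k\|^2=\tO(R^2).\label{eq:delta}
\end{equation}
The process $q_k\defin y(k)^\top M_k^ty(k)$ starts at zero. Since $y$ and $M^t$ never move together,
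\begin{displaymath}
   q_k-q_{k-1}=y^\top\Delta_k^ty+2y^\top M^t\delta_k+\delta_k^\top M^t\delta_k.
\end{displaymath}
The first two terms are martingale increments, to which we apply Doob's inequality. We apply the Cauchy--Schwarz inequality to the sum of the third terms. With~(\ref{eq:avoid}) and~(\ref{eq:delta}), we get $\E\max_{k\leq\zeta}|q_k|=\tO(R^{-11})$.

Suppose that $t_k=t$ and that~(\ref{eq:chi}) fails. In the conditional expectation of the inequality of Lemma~\ref{lemma:update}, the term $24\alpha\bar d_k\|y\|^2$ is then at most half of the left-hand side. In all cases, therefore,
\begin{displaymath}
   (1-\chi_{n,k})\E_{k-1}\|\Delta_k^ty\|^2\leq24\bar d_k|q_{k-1}|+\E_{k-1}\Big[12d_k|y^\top\Delta_k^ty|+2\alpha^{-2}\|M^t\Delta_k^ty\|^2\Big].
\end{displaymath}
We sum over $k$, and use $\sum_k\bar d_k\leq Q+1$, $\E\sum_kd_k^2\leq Q+1$, and~(\ref{eq:avoid}). This yields
\begin{equation}
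   \E\sum_k(1-\chi_{n,k})\|\Delta_k^ty\|^2=\tO(R^{-11}).\label{eq:discard}
\end{equation}

\proofstep{Proof of (i)}
With the same notation, the product rule has no cross term, and
\begin{displaymath}
   M_\zeta^ty(\zeta)-u_n^t(\zeta)=\sum_k\Big((1-\chi_{n,k})\Delta_k^ty+M^t\delta_k\Big).
\end{displaymath}
The summands are martingale increments, so~(i) follows from~(\ref{eq:delta}) and~(\ref{eq:discard}).

\proofstep{Proof of (ii)}
In this step, all processes are evaluated at $\zeta$. Let $U^t(\xi)\defin\sum_m\xi_mu_m^t$, and let $\xi'\defin(\xi_2,\ldots,\xi_{n_1},0)$. Define
\begin{displaymath}
   Y^t\defin\sum_m\xi_my_{m-1}^t=\xi_1b+\sum_{s\neq t}U^s(\xi').
\end{displaymath}
By~(i), $U^t(\xi)$ is within $\tO(R^{-5})$ of $M^t_\zeta Y^t$ in $L^2$. By orthogonality, $\E[(Y^t)^\top U^t(\xi)]=0$, hence $\E[(Y^t)^\top M_\zeta^tY^t]=\tO(R^{-4})$. The last inequality of~(\ref{eq:M}) now gives
\begin{displaymath}
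   \E\|U^t(\xi)\|^2\leq\alpha\,\E\|Y^t\|^2+\tO(R^{-4})=\alpha\xi_1^2+\alpha\sum_{s\neq t}\E\|U^s(\xi')\|^2+\tO(R^{-4}).
\end{displaymath}
Let $N(\xi)\defin\sum_t\E\|U^t(\xi)\|^2$. Summing over $t$ and using $\alpha(T-1)=1$, we obtain $N(\xi)\leq(1+\alpha)\xi_1^2+N(\xi')+\tO(R^{-4})$. We iterate this bound $n_1$ times. The left-hand side of~(ii) equals $1+N(\xi)$, so~(ii) follows.

\proofstep{Proof of (iii)}
The first inequality comes from orthogonality. For the second, let $W_0(k)\defin1$ and $W_n(k)\defin\|u_n(k)\|^2+\sum_t\|u_n^t(k)\|^2$, so that $\|y_n^t(k)\|^2\leq2W_n(k)$. By the definition of $\chi_{n,k}$,
\begin{displaymath}
   \E_{k-1}[W_n(k)]\leq W_n(k-1)+192\,\alpha\,\bar d_kW_{n-1}(k-1).
\end{displaymath}
This inequality has no error term, which is the reason for discarding increments. It shows that
\begin{displaymath}
   \exp\Big(-768\,\alpha\sum_{j\leq k}\bar d_j\Big)\sum_{n=0}^{n_1}4^nW_n(k)
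\end{displaymath}
is a non-negative supermartingale that starts at $1$. Hence $\|u_n(\zeta)\|_{L^2}\leq2^{-n}e^{384\alpha(Q+1)}$, which is at most $\varepsilon_12^{n_0-n}$ by the choice of $n_0$.

\proofstep{Proof of (iv)}
Property~(ii) and~(\ref{eq:qv}) improve our earlier estimate to $\E\|X_\zeta\|^2=\tO(1)$. Thus $\PPP(\|X_\zeta\|>R)=\tO(R^{-2})$.

It remains to bound the probability that $\sum_k\bar d_k>Q$. Summing~(\ref{eq:bregman}) over $k$, and using Lemma~\ref{lemma:potential},
\begin{displaymath}
   \sum_kd_k\leq\sum_kB_k\leq\frac{4h_C}{p}-\frac12\sum_k\sum_s\tr\big((I-S(M^s)^{-1})\Delta_k^s\big).
\end{displaymath}
The last term is a martingale, with second moment $\tO(R^{-24})$ by~(\ref{eq:avoid}). By Lemmas~\ref{lemma:clean} and~\ref{lemma:entropy}, $h_C\leq(C+2p)\log2$ with probability $1-\tO(p^{-1/2})$. Hence $\sum_kd_k\leq3C/p+7\leq Q/4$ with probability $1-\tO(R^{-24})$.

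Finally, $d_k$ lies in $[0,1]$, so $\E_{k-1}[e^{-d_k}]\leq e^{-\bar d_k/2}$ and $\E\exp\big(\sum_k(\bar d_k/2-d_k)\big)\leq1$. The probability that both $\sum_k\bar d_k>Q$ and $\sum_kd_k\leq Q/4$ is then at most $e^{-Q/4}\leq\varepsilon_1$.
\end{proof}

\subsection{Proof of the lower bound}\label{subsec:proof}
We can now prove Theorem~\ref{thm:lower}. Take an $\varepsilon$-accurate scheme, and project its output onto the ball of radius $2/(1-r)$. By~(\ref{eq:basic}) and Lemma~\ref{lemma:resolvent}(ii), the result satisfies
\begin{equation}
   \E\|\hat\theta-\theta^\star\|^2\leq\frac{4\varepsilon}{1-r}+\tO(1/p)\label{eq:accurate}
\end{equation}
on the random problem~(\ref{eq:instance}). We fix a seed for which~(\ref{eq:accurate}) still holds, and apply the previous sections to the resulting deterministic scheme. We bound in two ways the quantity
\begin{displaymath}
   \mathcal V\defin\E\big\|\theta^\star-\E[\theta^\star|\FF_\zeta]\big\|^2=\E\|\theta^\star\|^2-\E\big\|\E[\theta^\star|\FF_\zeta]\big\|^2.
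\end{displaymath}

\proofstep{Upper bound on $\mathcal V$}
The vector equal to $\hat\theta$ if $\zeta=C$, and to $0$ otherwise, is $\FF_\zeta$-measurable. By~(\ref{eq:basic}), (\ref{eq:accurate}), and Proposition~\ref{prop:speed}(iv),
\begin{displaymath}
   \mathcal V\leq\E\|\hat\theta-\theta^\star\|^2+\frac{4\,\PPP(\zeta<C)}{(1-r)^2}\leq\frac{8\varepsilon}{1-r}+\tO(R^{-2}).
\end{displaymath}

\proofstep{Lower bound on $\mathcal V$}
Define $x\defin b+\sum_{n=1}^{n_1}(-r)^nu_n$ and $y^t\defin\sum_{n=0}^{n_1}(-r)^ny_n^t$. Then $\sum_ty^t=(T-1)x+b$, and
\begin{displaymath}
   (I-rM_\zeta^t)y^t-x=\sum_{n=1}^{n_1}(-r)^n\big(M_\zeta^ty_{n-1}^t-u_n^t\big)+(-r)^{n_1+1}M_\zeta^ty_{n_1}^t.
\end{displaymath}
This vector is $\tO(R^{-5})$ in $L^2$, by properties~(i) and~(iii) of Proposition~\ref{prop:speed}. Proposition~\ref{prop:mf}, with $\rho=\tO(R)$, gives $\|\E[\theta^\star|\FF_\zeta]-x\|_{L^2}=\tO(R^{-5})$.

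We split $x$ at depth $n_0$. By property~(iii), the terms with $n>n_0$ have total $L^2$-norm at most $\varepsilon_1$. By property~(ii), the remaining part has second moment at most $\Sigma+\tO(R^{-4})$, where $\Sigma\defin1+(1+\alpha)\sum_{n=1}^{n_0}r^{2n}\leq2/(1-r)$. Therefore,
\begin{displaymath}
   \E\big\|\E[\theta^\star|\FF_\zeta]\big\|^2\leq\Sigma+4\varepsilon+\tO(R^{-2}).
\end{displaymath}
Subtracting this from the bound of Lemma~\ref{lemma:resolvent}(iii) leaves
\begin{displaymath}
   \mathcal V\geq\frac{r^{2n_0+2}}{2(1-r)}-4\varepsilon-\tO(R^{-2}).
\end{displaymath}

\proofstep{Conclusion}
The two bounds give $r^{2n_0+2}\leq24\varepsilon+\tO(p^{-1/60})$. The constants hidden in $\tO$ are universal, so the right-hand side is at most $25\varepsilon$ when $K_0$ is large enough. Since $\log(1/r)\leq2(1-r)$ and $\varepsilon\leq1/100$,
\begin{displaymath}
   \frac{\log(1/\varepsilon)}{14(1-r)}\leq n_0+1\leq K\left(\frac{\alpha C}{p}+\log\frac1\varepsilon+\log\frac1{1-r}\right).
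\end{displaymath}
We have $1-r\leq\sqrt\lambda\leq2\sqrt{T/\kappa}\leq2/\sqrt{K_0}$. For $K_0$ large enough, the two logarithms on the right contribute at most half of the left-hand side. With $\alpha\leq2/T$, we conclude that
\begin{displaymath}
   C\geq\frac{pT\log(1/\varepsilon)}{56K(1-r)}\geq\frac{1}{112K}\,p\sqrt{T\kappa}\,\log\frac1\varepsilon.
\end{displaymath}
This completes the proof of Theorem~\ref{thm:lower}.\qquad\endproof

\subsection{Other regimes}\label{subsec:other}
Theorem~\ref{thm:lower} concerns the case where the large sample condition of~\cite{mairal} fails. In the opposite case, the cost of averaging $T$ vectors dominates, as in~\cite{korhonen}. Together, the two cases determine the complexity for all values of $T$ and $\kappa$.

\begin{corollary}[\rm All condition numbers]\label{cor:all}
Let $T\geq2$, $\kappa\geq1$, $\varepsilon\leq1/(25T^2)$, and $p\geq(\kappa/\varepsilon)^K$. The smallest cost of an $\varepsilon$-accurate scheme on $\PP(p,T,\kappa)$ is
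\begin{displaymath}
   \Theta\left(p\big(T+\sqrt{T\kappa}\big)\log\frac1\varepsilon\right).
\end{displaymath}
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}, with $\kappa$ replaced by $\max(\kappa,T)$. Given Theorem~\ref{thm:lower}, it remains to prove a lower bound of order $pT\log(1/\varepsilon)$.

Take $f^t(\theta)=\|\theta-a_t\|^2/p$, where the $a_t$'s are independent and uniform on $[-1,1]^p$, and fix the seed. Given a board of probability $e^{-h}$, the $a_t$'s are independent, and their joint differential entropy is $pT\log2-h$. Since Gaussian laws maximize entropy, their $pT$ coordinates have average variance at least $\frac{2}{\pi e}e^{-2h/(pT)}$. By independence, Jensen's inequality, and Lemma~\ref{lemma:entropy}, the expected error is at least $4^{-C/(pT)}/(5T)$. Thus $C\geq\frac{pT}{2}\log_2\frac{1}{5T\varepsilon}\geq\frac{pT}4\log_2\frac1\varepsilon$.
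\end{proof}

Since Theorem~\ref{thm:lower} holds at constant accuracy, it also applies without strong convexity. The bound is again $p$ times the leading term of the gradient complexity~\cite{woodworth}.

\begin{corollary}[\rm Convex problems]\label{cor:convex}
Let $T\geq2$, $\varepsilon\leq L\rho^2/(KT)$, and $p\geq(L\rho^2/\varepsilon)^K$. Consider a scheme that is $\varepsilon$-accurate whenever the $f^t$'s are convex and $L$-smooth and $f$ has a minimizer of norm at most $\rho$. Its cost is at least $p\sqrt{TL\rho^2/\varepsilon}/K$.
\end{corollary}
\begin{proof}
Let $\mu\defin200\varepsilon/\rho^2$. If $f$ is $\mu$-strongly convex and $f(0)-f^\star\leq100\varepsilon$, then $\|\theta^\star\|\leq\rho$. After dividing the functions by $100\varepsilon$, the scheme is $(1/100)$-accurate on $\PP(p,T,L/\mu)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Conclusion}\label{sec:ccl}
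We have determined, up to universal constants, how much information must be extracted from the terms of a smooth and strongly convex finite sum in high dimension. In the worst case, no choice of surrogates improves on quantized gradients combined with acceleration and variance reduction. Any gain in bits from curvature models, sketches, or local solvers must therefore come from additional structure in the problem.

Two questions remain. First, we did not optimize the exponent in the condition $p\geq(\kappa/\varepsilon)^{K_0}$, and our proof gives a large one. For two agents and constant accuracy, it is natural to expect the bound to hold as soon as $p$ is of order $\sqrt\kappa$. Second, Algorithm~\ref{alg} lets the agents read the board for free. This is harmless when $T=2$, but for large $T$ we do not know whether the lower bound is attained when every delivery of a message is charged.

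\appendix
\section{Basic definitions and useful results}\label{app}
The relative entropy of a law $\nu$ with respect to a law $\pi$ is $\KL(\nu\|\pi)\defin\E_\nu[\log(d\nu/d\pi)]$. It equals $\log(1/\pi(\mathcal A))$ when $\nu$ is $\pi$ conditioned on an event $\mathcal A$. Conditioning $\nu$ further on a variable with $N$ values increases it by at most $\log N$ on average. The first lemma gathers the Donsker--Varadhan inequality and two consequences of Kraft's inequality; see, {\it e.g.},~\cite{boucheron,cover}.

\begin{lemma}[\rm Entropy inequalities]\label{lemma:entropy}
For every bounded measurable function $F$, we have $\E_\nu[F]\leq\KL(\nu\|\pi)+\log\E_\pi[e^F]$.

Let $W$ be a random binary word with values in a prefix-free set, such as the final board of a deterministic scheme. Let $|W|$ be its length, and let $h$ be minus the logarithm of the probability of its value. Then $\E[h]\leq\E|W|\log2$, and $\PPP\big(h>(|W|+j)\log2\big)\leq2^{-j}$ for all $j\geq0$.
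\end{lemma}

The Haar measure on the rotation group $SO(p)$ satisfies a logarithmic Sobolev inequality with constant $K/p$ for the Frobenius metric~\cite[Chapter~5]{meckes}. This implies a Poincar\'e inequality on products, and a quadratic transportation inequality~\cite{otto}. Both pass to uniform projections, because $O\mapsto OPO^\top$ is $2$-Lipschitz.

\begin{lemma}[\rm Uniform projections]\label{lemma:haar}
Let $p\geq3$, and let $\pi$ be the uniform law on the orthogonal projections of $\Real^p$ with a given rank.
\begin{itemize}
\item If $P_1,\ldots,P_m$ are independent with law $\pi$, and $F$ is $\beta$-Lipschitz for the distance $(\sum_s\|P_s-P_s'\|_F^2)^{1/2}$, then $\Var F(P_1,\ldots,P_m)\leq K\beta^2/p$.
\item For every law $\nu$, there is a coupling of $P\sim\nu$ and $P'\sim\pi$ such that $\E\|P-P'\|_F^2\leq K\KL(\nu\|\pi)/p$.
\end{itemize}
\end{lemma}

\end{document}
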